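# One Randomizable Variable per Confounded Component: The Limits of Disentanglement in Non-Markovian Causal Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent causal variables can be recovered from images or signals by comparing experiments. The strongest guarantees require every variable to be randomized, which is rarely possible. We ask how many variables of a confounded component must be randomizable when the others admit only soft interventions. For variables related through confounding alone, the answer is none with infinitely many environments, and exactly one, for generic models, with finitely many. This follows from three results for arbitrary latent diagrams and nonparametric mixing. First, a polynomial-time graphical criterion gives the exact causal disentanglement map under unlimited experimentation. Second, finite designs can fall as far short of this map as possible, a gap that does not exist without confounding. Third, a randomizable variable with no effects can stand in for a continuum of environments, even for variables with which it shares no confounder.

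## 1 Introduction

An experimenter can often influence a quantity without controlling it. A soft intervention changes how a variable responds to its causes, whereas a perfect intervention randomizes it and cuts it off from them. For Markovian systems, the consequences for representation learning are well understood. Perfect interventions on every node recover every variable [2, 3]. Soft interventions leave exactly the surrounded-node ambiguity, and finitely many reach this limit [4, 5].

Li, Pan and Bareinboim [1] extended the problem to latent variables with unobserved confounders. Their algorithm CRID returns a *causal disentanglement map*, which records the true variables on which each learned variable may depend. It works with $\Delta\mathbf Q$ sets, the arguments of the likelihood ratio between two environments. A soft intervention puts the whole confounded component of its target into this set, so the information about *which* member was targeted is lost. Two perfect interventions on a node separate it from its component [1, Lemma 6]. This raises a question: **how many variables of a confounded component must be randomizable, if the others can only be perturbed softly?**

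| Work | Confounding | Mixing | Guarantee |
|---|---|---|---|
| [2, 3] | no | nonparametric | full recovery, every node randomized |
| [5] | no | nonparametric | exact limit for soft interventions |
| [6] | yes | polynomial | recovery of an invariant block |
| [1] | yes | nonparametric | sufficient graphical criteria |
| This work | yes | nonparametric | exact unlimited map for all diagrams; exact finite map for three classes |

Table 1: The closest identifiability results.

As an illustration, take cell images generated by $d$ latent processes that all respond to an unrecorded cell state. Drugs modulate each process but cannot detach it from that state. We show that, generically, no finite number of drug screens guarantees the separation of any two processes. Now suppose that one process is a reporter, which regulates nothing and can be driven externally. Then $2d+2$ environments separate all $d$ processes. If the reporter regulates even one other process, the guarantee is lost for all the others.

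The contributions are the following.

1. **A complete criterion for unlimited experiments.** For every diagram and every set of randomizable nodes, we determine the best possible disentanglement map (Thm. 1).
2. **An obstruction for finite designs.** If no experiment shrinks the $\Delta\mathbf Q$ set of a component or disconnects it, its unrandomized members without outside children remain entangled with that whole set (Thm. 2).
3. **A finite design that removes the obstruction.** A childless randomizable node lets its component be taken apart one variable at a time (Thm. 3). This yields exact answers for three classes of diagrams (Cors. 1–3).

Proofs are in Appendix A, and related work is discussed in Appendix B.

**Preliminaries.** Let $G$ be an acyclic directed mixed graph on $V=\{1,\dots,d\}$, with parents $\mathrm{pa}$, children $\mathrm{ch}$ and ancestors $\mathrm{an}$. A node counts as its own ancestor. A set $C$ is *connected* if the bidirected edges inside it connect it. Its maximal connected subsets are its *c-components*. A *sink* of $C$ is a member with no child in $C$.

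Write $F(C)=C\cup\mathrm{pa}(C)$. For a c-component $D$ of $V$, this is the $\Delta\mathbf Q$ set of a soft intervention in $D$. The graph $G_T$ omits every edge with an arrowhead in $T$. Latent variables take values in $I=(0,1)$, which is $\mathbb R$ up to a change of scale. A function $f$ is *centred at* $s$ if $\int_0^1 f\,dv_s\equiv0$.

## 2 Modeling Experiments on Confounded Latent Variables

Fix a set $H\subseteq V$ of *randomizable* nodes. Every node has *soft labels*, which name its natural mechanism and its soft interventions. Nodes of $H$ also have *perfect labels*.

**Definition 2.1 (Model and design).** A model has independent confounders, one for each bidirected clique, and $u_j$ collects those of the cliques containing $j$. A soft label $m$ of $j$ specifies a conditional density $\kappa_j^m(v_j\mid v_{\mathrm{pa}(j)},u_j)$. A perfect label specifies a density $\kappa_j^m(v_j)$. An *environment* $e$ chooses a label $e_j$ for each node, and a *design* is a set of environments. The *c-factors* are
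$$Q^e[C](v_{F(C)})=\mathbb E_u\prod_{l\in C}\kappa_l^{e_l},$$
and $p^e=Q^e[V]$ is the latent density. □

Let $T$ be the set of nodes with perfect labels in $e$, and read graphical notions in $G_T$. Then, as in [7],
$$Q^e[C]=\prod_{C'\text{ c-component of }C}Q^e[C'],\qquad \int Q^e[C]\,dv_i=Q^e[C\setminus i]\quad\text{for a sink } i\text{ of }C. \tag{1}$$

The learner knows $G$ and the design, and sees the laws of $\mathbf X=f(\mathbf V)$ for an unknown diffeomorphism $f$ onto its image. A second explanation with mixing $\hat f$ is related to the truth by $\phi=\hat f^{-1}\circ f$.

**Definition 2.2 (Disentanglement map).** A *competitor* consists of

- a model with the same graph and labels, whose c-factors $\hat Q^e[C]$ are positive and $C^1$ on $I^d$, and
- a $C^1$ diffeomorphism $\phi$ of $I^d$ carrying $p^e$ to $\hat p^e$ for every $e$ in the design.

Write $i\rightsquigarrow j$ if $\phi_j$ depends on $v_i$ for some competitor. A set $B$ is *closed* for $\phi$ if $\phi_B$ depends only on $v_B$. □

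Thus $i\not\rightsquigarrow j$ says that $V_j$ is identifiable with respect to $V_i$ in the sense of [1, Def. 2.3].

**Assumption 1 (Regular true model).** Each confounder is an infinite sequence of fair signs. Each mechanism is a continuous map from its confounders to the smooth functions on the closed cube. Uniformly over labels and confounders, the mechanisms have a positive lower bound and each derivative is bounded.

Binary expansion shows that this covers continuous dependence on uniform confounders. Competitors need not be regular.

**Remark 1 (Genericity).** With finitely many labels, the regular models form an open subset of a closed affine subspace of a Fréchet space, under uniform convergence of each derivative. This is a Baire space. A property is *generic* if it holds on a countable intersection of dense open sets.

## 3 Graphical Criterion for Unlimited Experiments

**Definition 3.1 (Ambiguity set).** For $k\in V$, let $C_k$ be the largest connected set whose only sink is $k$ and which avoids $H\setminus k$. Put $F_k=F(C_k)$ and
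$$\mathrm{Amb}(j)=\{j\}\quad (j\in H),\qquad \mathrm{Amb}(j)=\bigcap_{k\in\{j\}\cup\mathrm{ch}(j)}F_k\quad (j\notin H).\qquad\square$$

To compute $C_k$, start from $V$ in $G_{H\setminus k}$. Repeatedly delete a sink other than $k$, or pass to the c-component of $k$. Neither step removes a node of any set with the stated properties, and the final set has them.

Call a design *rich* if it contains all combinations of labels and the following holds for each node $j$. The uniformly closed span of the differences of its soft mechanisms contains every smooth $a(v_j,v_{\mathrm{pa}(j)})$ centred at $j$. For $j\in H$, the same holds for its perfect mechanisms and functions $a(v_j)$. Every regular model extends to a countable rich design: add mechanisms $\kappa_j+\varepsilon_m a_m$, where the $a_m$ span the centred polynomials and $\varepsilon_m\to0$ quickly.

**Theorem 1 (Exact map).** *Consider any $G$, any $H$ and any regular model.*

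*(a) Under every design, $i\rightsquigarrow j$ for all $i\in\mathrm{Amb}(j)$.*

*(b) Under a rich design, $i\rightsquigarrow j$ only if $i\in\mathrm{Amb}(j)$.* □

When $H=\emptyset$, the set $F_k\setminus k$ is the parent set of $k$ in the maximal arid projection of $G$ [8]. If there is also no confounding, $\mathrm{Amb}(j)\setminus j=\{i\in\mathrm{pa}(j):\mathrm{ch}(j)\subseteq\mathrm{ch}(i)\}$, which is the surrounded-node ambiguity.

**Example 1.** Let $H=\emptyset$. For $1\to2\to3\to4$ with $2\leftrightarrow4$, every $C_k$ is a singleton. The only ambiguity is $3\rightsquigarrow4$, so confounding costs nothing, although the $\Delta\mathbf Q$ set of node 4 is all of $V$. For $1\to2\to3$ with $2\leftrightarrow3$, we have $C_3=\{2,3\}$. Here confounding creates the ambiguities $1\rightsquigarrow2$ and $1\rightsquigarrow3$, which no design removes. □

## 4 Disentanglement from Finitely Many Experiments

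A soft intervention leaves certain marginals unchanged, and Thm. 1(b) exploits these invariances. Finitely many of them can leave much more freedom.

**Theorem 2 (Finite obstruction).** *Let $D$ be a c-component of $V$, and let $j\in D$ have all its children in $D$. Fix a finite design. Suppose that in each environment $e$, the set $D_e$ of members of $D$ with soft labels is connected, contains $j$, and satisfies $F(D_e)=F(D)$. Then, for a dense open set of regular models, $i\rightsquigarrow j$ for every $i\in F(D)$.* □

The hypothesis on the design always holds when $D\cap H=\emptyset$. In the first graph of Ex. 1, node 4 therefore stays entangled with every variable under any finite design.

Call a childless randomizable node a *probe*. Randomizing a probe separates it from the other variables. When it is released again, its value carries information about the confounders, and each invariance holds separately at each of its values.

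**Definition 4.1 (Probe design).** Let $P$ be a set of probes. Give each node $j$ the soft labels $0,\dots,|\mathrm{pa}(j)|+1$, and each probe two perfect labels $0',1'$. The design $\mathcal E_P$ has two groups.

- The *natural group* contains the all-zero baseline and every change of one node to another soft label.
- The *randomized group* has label $0'$ on $P$ and $0$ elsewhere as its baseline. It also contains every change of one node to another label of the same kind. □

If $G$ has $m$ directed edges, this makes at most $2(d+m+1)$ environments.

**Definition 4.2 (Peelable sets).** The *peelable* sets are those obtained from $V$ by repeating the following steps in $G$:

- (R1) pass to a c-component;
- (R2) delete a member of $P$;
- (R3) delete a sink outside $P$ from a connected set that meets $P$. □

**Theorem 3 (Probes replace environments).** *Under $\mathcal E_P$, a generic model has the following property. For every competitor, the set $V\setminus P$, each $\{w\}$ with $w\in P$, and each $F(C)$ with $C$ peelable are closed.* □

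The three theorems match in the following classes.

**Corollary 1 (Directed edges between components).** *Suppose that no directed edge lies inside a c-component, that $H$ consists of probes, and that $H$ meets every c-component of size at least two. Then $\mathcal E_H$ generically attains the map of Thm. 1, which equals the map of the graph without its bidirected edges.* □

**Corollary 2 (One variable per component).** *Suppose $G$ has no directed edges. The best map that a finite design attains for generic models has $i\rightsquigarrow j$, for $i\ne j$, exactly when $i$ and $j$ share a c-component disjoint from $H$. At most $2d+2$ environments attain it. Thus finite designs generically achieve full disentanglement if and only if $H$ meets every c-component of size at least two. A rich design achieves it with $H=\emptyset$.* □

**Corollary 3 (Unrestricted confounding).** *Suppose every pair of nodes is confounded, the directed edges are arbitrary, and the nodes of $H$ have no parents. Then $\mathrm{Amb}(j)=\mathrm{an}(j)$ for all $j$, and exactly one of the following holds.*

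1. *Some $w\in H$ is childless, and $\mathcal E_{\{w\}}$ generically attains this map.*
2. *No node of $H$ is childless, and under every finite design, generically, $i\rightsquigarrow j$ for all $i\in V$ and $j\notin H$.* □

**Example 2.** Take $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow d$ with $d\ge3$ and $H=\{1\}$. Every $\Delta\mathbf Q$ set that meets $\{2,\dots,d\}$ contains it, so the criteria of [1] separate no two of these nodes. By Cor. 2, all variables are generically disentangled from $2d+2$ environments. This includes $V_3,\dots,V_d$, which are jointly independent of the probe. In particular, CRID is not complete for generic models. □

## 5 Conclusions

Under confounding, finite and unlimited experimentation have different limits. We determined the unlimited one for every diagram, and the finite one for three classes in which a single probe per component closes the gap.

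The best finite map for an arbitrary pair $(G,H)$ remains open. The results concern population distributions in one domain, with known graph and targets. The impossibility proofs use the positive lower bound in Assumption 1. The genericity in Thm. 3 includes a completeness condition and gives no rate of estimation.

## Appendix A: Proofs

Let $L_n$ be the Legendre polynomials on $[0,1]$. They satisfy $|L_n|\le1$ and $|L_n'|\le n(n+1)$, and are centred for $n\ge1$. Each higher derivative grows polynomially in $n$. The Legendre coefficients of a smooth function on a closed cube decay faster than any given power, with constants controlled by finitely many derivatives. A *Legendre product* has one such factor for each coordinate. Norms below are suprema over labels and confounders as well.

### A.1 Perturbing a model without changing its graph

Call $(g_l)_{l\in C}$ *admissible* if each $g_l$ is a function of $(v_l,v_{\mathrm{pa}(l)},u_l)$, centred at $l$ whenever $l$ is a sink of $C$.

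**Lemma 1 (Centring).** *An admissible product $\prod_{l\in C}g_l$ is a sum of at most $2^{|C|}$ admissible products $\prod_l g_{b,l}$ in which every $g_{b,l}$ is centred at $l$. Each map $g_l\mapsto g_{b,l}$ is linear and bounded in every $C^r$ norm.*

*Proof.* Choose smooth functions $\theta_1+\theta_2=1$ and smooth probability densities $\beta_1,\beta_2$ on $[0,1]$, with $\theta_1\beta_1=\theta_2\beta_2=0$. For each non-sink $l$, fix a child $c(l)\in C$. For each assignment $b$ of 1 or 2 to the non-sinks, put
$$g_{b,l}=\Big(g_l-\beta_{b_l}(v_l)\int g_l\,dv_l\Big)\prod_{l':\,c(l')=l}\theta_{b_{l'}}(v_{l'}),$$
omitting the subtraction at sinks. This is centred at $l$. In the product over $l$, each subtracted term is annihilated by the factor $\theta_{b_l}(v_l)$ supplied by $c(l)$. The product therefore equals $\prod_{l\text{ non-sink}}\theta_{b_l}(v_l)\prod_l g_l$. Sum over $b$. □

**Lemma 2 (Parity).** *Let $C$ be connected. For $n\ge0$, let $(g_{n,l})_{l\in C}$ be admissible, where $g_{n,l}$ may depend on the label of $l$ and vanishes for perfect labels. Suppose the sums $\sum_n\|g_{n,l}\|_\infty$ are small enough relative to a positive lower bound on the mechanisms. Then, using fresh signs $\sigma$ on the bidirected edges in $C$, the mechanisms in $C$ can be replaced so that, for all $B\subseteq V$ and all labels,*
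$$\mathbb E_\sigma\prod_{l\in B}\tilde\kappa_l=\prod_{l\in B}\kappa_l+\mathbb 1[C\subseteq B]\Big(\sum_n\prod_{l\in C}g_{n,l}\Big)\prod_{l\in B\setminus C}\kappa_l. \tag{2}$$
*Moreover, $\|\tilde\kappa_l-\kappa_l\|_{C^r}=O(\sum_n\|g_{n,l}\|_{C^r})$ for each $r$.*

*Proof.* By Lemma 1, assume every $g_{n,l}$ is centred at $l$. Take a bidirected spanning tree of $C$, with an independent fair sign $\sigma_{\eta,n}$ for each tree edge $\eta$ and each $n$. Set
$$\tilde\kappa_l=\kappa_l+\sum_n g_{n,l}\prod_{\eta\ni l}\sigma_{\eta,n}.$$
These are positive conditional densities with the permitted arguments. Expand their product over $B$. A term has nonzero expectation only if every sign occurs an even number of times. So if one node contributes its $n$th summand, all its tree neighbours must do so, and hence all of $C$. This gives (2). □

A model has *spare signs* if infinitely many signs on each bidirected edge are unused. With finitely many labels such models are dense, since fixing all but finitely many signs approximates any model by uniform continuity. When building a competitor, we may simply append spare signs.

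**Lemma 3 (Changing one c-factor).** *Take a regular model with finitely many labels and spare signs. Let $C$ be connected, let $e$ assign soft labels to $C$, and let $f\in C^\infty([0,1]^{F(C)})$ be small and centred at the sinks of $C$. There is a regular model with spare signs in which $Q^{e'}[B]$ increases by $f\,Q^{e'}[B\setminus C]$ if $C\subseteq B$ and $e'|_C=e$, and is otherwise unchanged. It tends to the original model as $f\to0$.*

*Proof.* Expand $f$ in Legendre products with coefficients $c_n$. Only products of positive degree in every sink occur. Assign the factor in $v_l$ to $l$ for $l\in C$, and every other factor to a child in $C$ of its variable. Multiply each resulting function by $|c_n|^{1/|C|}$, and one of them by the sign of $c_n$. Use it as $g_{n,l}$ for the label $e_l$, and use zero for other labels.

By rapid decay, $\sum_n\|g_{n,l}\|_{C^r}$ is finite and tends to zero with $f$, for every $r$. Apply Lemma 2, using only half of the spare signs. □

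### A.2 Comparing a model with a competitor

A set $B$ is closed exactly when the $(B,V\setminus B)$ block of $D\phi$ vanishes everywhere. This property passes to inverse matrices. Hence $\phi$ and $\phi^{-1}$ have the same closed sets, and $\phi_B$ is a diffeomorphism of $I^B$ for closed $B$. Unions and intersections of closed sets are closed.

A *group* is a set of environments in the design with a common set $T$ of perfectly labelled nodes and a baseline $0$, stable under resetting any labels to the baseline. Within a group we work in $G_T$. Call $C$ *matched* if
$$\hat Q^e[C]\circ\phi=\rho_C\,Q^e[C]$$
throughout the group, for a function $\rho_C$ that does not depend on $e$. Equivalently, the ratios $Q^e[C]/Q^0[C]$ of the two models correspond under $\phi$.

**Lemma 4 (Matched sets).**

*(a) $V$ is matched, with $\rho_V=1/|\det D\phi|$. The c-components $C'$ of a matched set $C$ are matched, and $\rho_C=\prod\rho_{C'}$.*

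*(b) Let $i$ be a sink of a matched set $C$. Suppose $F(C)$ and $F(C)\setminus i$ are closed and $\rho_C|\partial_i\phi_i|$ does not depend on $v_i$. Then $C\setminus i$ is matched, with $\rho_{C\setminus i}=\rho_C|\partial_i\phi_i|$.*

*Proof.* (a) The first claim is the change of variables formula. Given $e$, let $e'$ agree with $e$ on $C'$ and with the baseline elsewhere. By (1), $Q^e[C']/Q^0[C']=Q^{e'}[C]/Q^0[C]$ in both models.

(b) With the other coordinates fixed, $v_i\mapsto\phi_i$ is a diffeomorphism of $I$ and $\phi_{F(C)\setminus i}$ is constant. Multiply the matching identity by $|\partial_i\phi_i|$, integrate over $v_i$, and use (1). □

The next lemma turns invariance of a marginal into disentanglement. It needs only the highest-order interactions among the sinks, which a connected set can carry however sparse its bidirected edges are.

**Lemma 5 (Peeling).** *Let $i\in Z\subseteq F$. Let $\phi$ be a $C^1$ diffeomorphism of $I^F$, and put $\psi=\phi_{F\setminus i}$. Let $\rho>0$ be continuous and integrable on $I^F$. Suppose $\mathcal L\subseteq C([0,1]^F)$ satisfies:*

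1. *$\int\rho\,f\,(g\circ\psi)=0$ for all $f\in\mathcal L$ and all bounded continuous $g$;*
2. *the uniformly closed span of $\mathcal L$ contains every Legendre product centred at all nodes of $Z$;*
3. *for each $s\in Z\setminus i$, some $f\in\mathcal L$ is not centred at $s$.*

*Then neither $\psi$ nor $\rho$ depends on $v_i$.*

*Proof.* By polynomial approximation, condition 1 extends to all products $\prod_l f_l(v_l)$ of continuous functions with $\int f_l=0$ for $l\in Z$. Fix $v\in I^F$ and a small $t\in\mathbb R^Z$ with nonzero entries. Let $f_l$ concentrate to $\delta_{v_l}$ for $l\notin Z$, and to $\delta_{v_l}-\delta_{v_l+t_l}$ for $l\in Z$. Writing $t_B$ for the vector equal to $t$ on $B$ and zero elsewhere, we obtain
$$\sum_{B\subseteq Z}(-1)^{|B|}\rho(v+t_B)\,g(\psi(v+t_B))=0. \tag{3}$$
Since $g$ is arbitrary and $\rho(v)>0$, some nonempty $B$ has $\psi(v+t_B)=\psi(v)$.

The kernel of $D\psi(v)$ is a line. Choose $t$ so that no $t_B$ with $|B|\ge2$ lies on this line. Apply the last conclusion to $\lambda t$ as $\lambda\to0$. One set $B$ recurs along a sequence, so $D\psi(v)t_B=0$. Thus $B=\{s\}$, and the kernel is the $s$th coordinate axis. The kernel varies continuously on the connected cube, so $s$ is the same everywhere.

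Hence $\psi$ is constant on lines in direction $s$. Each fibre $\psi^{-1}(y)=\phi^{-1}(\{y\}\times I)$ is a connected curve tangent to that direction, so it is exactly one such line. Therefore $\psi$ is a diffeomorphic function of $v_{F\setminus s}$.

In (3), only $B=\emptyset$ and $B=\{s\}$ now give the value $\psi(v)$. This forces $\rho(v)=\rho(v+t_{\{s\}})$ for all small $t$, so $\rho$ does not depend on $v_s$. Every bounded continuous function of $v_{F\setminus s}$ has the form $g\circ\psi$. Condition 1 therefore says that every $f\in\mathcal L$ is centred at $s$, and condition 3 gives $s=i$. □

### A.3 The exact map: proof of Theorem 1

**Part (a).** The identity competitor gives $j\rightsquigarrow j$. Let $i\in\mathrm{Amb}(j)\setminus j$. Then $j\notin H$, and $i$ is a proper ancestor of $j$ because $i\in F_j$. Fix a nonzero $\chi\in C_c^\infty(I^2)$. Let $\psi$ replace $v_j$ by $v_j+\varepsilon\chi(v_i,v_j)$ and fix the other coordinates. For small $\varepsilon>0$, the map $\phi=\psi^{-1}$ is a diffeomorphism and $\phi_j$ depends on $v_i$.

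The density of $\phi(\mathbf V)$ in each environment is $\mathbb E_u\prod_l\kappa_l'$, where
$$\kappa_j'=(\kappa_j\circ\psi)\,\partial_j\psi_j,\qquad \kappa_l'=\kappa_l\circ\psi\quad(l\ne j).$$
Only mechanisms of nodes $k\in\{j\}\cup\mathrm{ch}(j)$ change. For these, $\kappa_k'=\kappa_k+\delta_k$. Here $\delta_k$ is centred at $k$, vanishes for perfect labels, and is $O(\varepsilon)$ in every $C^r$ norm. The only defect is that $\delta_k$ may use $v_i$ when $i\notin\mathrm{pa}(k)$.

We repair these nodes in topological order. Consider such a $k$, and put $C=C_k$ and $c=|C|$. Since $i\in F_k\setminus(\{k\}\cup\mathrm{pa}(k))$, there is $l_0\in C\setminus k$ with $i\in\{l_0\}\cup\mathrm{pa}(l_0)$. The nodes of $C\setminus k$ are proper ancestors of $k$ outside $H$. Their current mechanisms $\bar\kappa_l$ therefore have permitted arguments and only soft labels. Earlier repairs have not touched $k$, since a repair changes only ancestors of the repaired node.

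Expand
$$\delta_k=\sum_n L_n(v_i)\,b_n(v_k,v_{\mathrm{pa}(k)},u_k).$$
Each $b_n$ is centred at $k$ and vanishes for perfect labels. Also $\|b_n\|_{C^1}=O(\varepsilon(n+1)^{-r})$ for every $r$. With $\tau_n=\varepsilon^{1/c}(n+1)^{-4}$, define
$$g_{n,k}=\tau_n^{1-c}b_n,\qquad g_{n,l_0}=\tau_n L_n(v_i)\bar\kappa_{l_0},\qquad g_{n,l}=\tau_n\bar\kappa_l\quad\text{for the other }l\in C.$$
This family is admissible, because $k$ is the only sink. It satisfies $\sum_n\|g_{n,l}\|_{C^1}=O(\varepsilon^{1/c})$ and $\sum_n\prod_l g_{n,l}=\delta_k\prod_{C\setminus k}\bar\kappa_l$.

Apply Lemma 2 to $\kappa_k$ and the $\bar\kappa_l$. The new mechanisms on $C$ have permitted arguments, and their product averages to $\kappa_k'\prod_{C\setminus k}\bar\kappa_l$. The fresh signs occur nowhere else, so no joint density changes.

For small $\varepsilon$, all mechanisms remain bounded below and bounded in $C^1$ through the finitely many repairs. The final model is a competitor.

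**Part (b).** Fix a competitor and $T\subseteq H$. Work in the group of all environments whose perfect labels are exactly on $T$. By richness and multilinearity, the closed span of the $Q^e[C]$ contains every product $\prod_{l\in C}a_l(v_l,v_{\mathrm{pa}(l)})$ of smooth factors centred at their own nodes. For any $i\in C$, the same holds for
$$\mathcal L_{C,i}=\{Q^e[C]-Q^{e'}[C]: e,e'\text{ differ only at }i\}.$$

*Claim 1: if $C$ is matched, then $F=F(C)$ is closed.* If $v_F\ne v_F'$, one of the above products is nonzero at $v$ and zero at $v'$. So the ratios $Q^e[C]/Q^0[C]$ separate the points of $I^F$. By matching, these ratios are functions of $\phi_F$. Thus $v_F$ is a function of $\phi_F(v)$. This says that $F$ is closed for $\phi^{-1}$, and hence for $\phi$.

*Claim 2: if $C$ is matched and $i$ is a sink, then $C\setminus i$ is matched.* Apply Lemma 5 to $\phi_F$, with $Z$ the sinks of $C$, $\mathcal L=\mathcal L_{C,i}$, and $\rho=\rho_C|\det D\phi_F|$. The weight is integrable, since $\int\rho\,Q^0[C]=\int\hat Q^0[C]=1$ and $Q^0[C]$ is bounded below. We check the three conditions.

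1. By (1), $\hat Q^e[C]-\hat Q^{e'}[C]$ is centred at $i$ when $e,e'$ differ only at $i$. A change of variables gives condition 1.
2. A Legendre product centred at $Z$ is an admissible product, as in Lemma 3. Lemma 1 places it in the closed span.
3. For $s\in Z\setminus i$, integration over $v_s$ maps $\mathcal L_{C,i}$ onto $\mathcal L_{C\setminus s,i}$, which contains a nonzero function.

So $F\setminus i$ is closed and $\rho$ does not depend on $v_i$. Since $\det D\phi_F=\partial_i\phi_i\,\det D\phi_{F\setminus i}$, Lemma 4(b) proves the claim.

Now take $T=H\setminus k$. By Claim 2 and Lemma 4(a), every step in the computation of $C_k$ preserves matching. Hence $F_k$ is closed by Claim 1. For $k\in\{j\}\cup\mathrm{ch}(j)$ we have $j\in F_k$, so $\phi_j$ depends only on $v_{F_k}$. This settles $j\notin H$. For $j\in H$, take $T=H$. Then $\{j\}$ is a c-component without parents, so it is closed. □

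### A.4 The finite obstruction: proof of Theorem 2

Put $F=F(D)$. Index the distinct pairs $(D_e,e|_{D_e})$ by $a=1,\dots,K$. Write $D_a$ for the set and $Q_a$ for its c-factor.

**Step 1: simultaneous changes.** Let $f_1,\dots,f_K$ be small smooth functions of $v_F$, each centred at every node of $D$. Given spare signs, we claim that a nearby regular model has c-factors $Q_a+f_a$, with the other factors of each $p^e$ unchanged.

Apply Lemma 3 to the indices in order of increasing $|D_a|$. A change $f$ at index $a$ affects another index $b$ only if $D_a\subsetneq D_b$, and then it adds $f\,Q[D_b\setminus D_a]$. Every node of $D\setminus D_a$ has a child in $D_a$, because $F(D_a)=F$. So a sink of $D_b$ is a sink of $D_a$ and is not an argument of $Q[D_b\setminus D_a]$. The side effect is therefore small and centred at the sinks of $D_b$. We subtract it when we reach $b$. This proves the claim.

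**Step 2: a generic rank condition on a grid.** Let $z=|D|-1$ and $N>\max(1,Kz)$. Choose a product grid $\Gamma\subset I^F$ with $N$ values in each coordinate of $D\setminus j$ and one value in every other coordinate. Consider the arrays on $\Gamma$ whose sums along all grid lines in the directions $D\setminus j$ vanish. They form a space of dimension $(N-1)^z$. Let $M:\mathbb R^\Gamma\to\mathbb R^r$ be a linear surjection with this kernel. Then $r=N^z-(N-1)^z$, so $Kr<|\Gamma|$.

We show that, on a dense open set of models, the map
$$J:\mathbb R^\Gamma\to\mathbb R^{Kr},\qquad Jt=\Big(M\big(Q_a(x)t_x\big)_{x\in\Gamma}\Big)_{a\le K}$$
is onto. Openness is clear.

Edmonds' base packing theorem [12] states that a matroid of rank $r$ on $\Gamma$ has $K$ disjoint bases if and only if $K\,\mathrm{rk}(S)+|\Gamma\setminus S|\ge Kr$ for all $S\subseteq\Gamma$. Permuting grid values within each coordinate preserves the column matroid of $M$ and acts transitively on $\Gamma$. Averaging the images of one basis gives $\mathrm{rk}(S)\ge r|S|/|\Gamma|$. Together with $|\Gamma|\ge Kr$, this verifies Edmonds' condition.

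If the arrays $Q_a|_\Gamma$ are replaced by the indicators of $K$ disjoint bases, $J$ is onto. So some maximal minor of $J$ is a nonzero polynomial in the values $Q_a(x)$. Polynomials centred at every node of $D$ take arbitrary values on $\Gamma$. By Step 1, the values $Q_a(x)$ can therefore be varied freely near any model with spare signs. This proves density.

**Step 3: the competitor.** Suppose $J$ is onto. Let $\mathbf 1_j$ be the $j$th unit vector. For small $y\in\mathbb R^F$ and $t\in\mathbb R^\Gamma$, put
$$W_a(v,h)=\int_0^h Q_a(v+\tau\mathbf 1_j)\,d\tau,\qquad \Phi(y,t)=\Big(M\big(W_a(x+y,t_x)\big)_{x\in\Gamma}\Big)_{a\le K}.$$
Then $\Phi(y,0)=0$ and $D_t\Phi(0,0)=J$. Choose $Kr$ independent columns of $J$. Set one remaining coordinate of $t$ equal to a parameter $\lambda$, and the other remaining coordinates to zero. The implicit function theorem gives a smooth solution $t(y,\lambda)$ of $\Phi=0$, with $t(y,0)=0$.

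Take a nonzero smooth $\chi$ supported in a box around $0$, so small that its translates by $\Gamma$ are disjoint and lie inside $I^F$. Define
$$\xi(x+y)=t_x(y,\varepsilon\chi(y))$$
on these translates, and $\xi=0$ elsewhere. For small $\varepsilon>0$, the map $\psi(v)=v+\xi(v_F)\mathbf 1_j$ is a diffeomorphism, and
$$(Q_a\circ\psi)\,\partial_j\psi_j=Q_a+f_a,\qquad f_a=\partial_j\big[W_a(v,\xi(v))\big].$$

The function $f_a$ is centred at $j$ by compact support. Let $s\in D\setminus j$. A line in direction $s$ meets only the boxes of one grid line. The integral of $W_a(v,\xi(v))$ along it is the integral over $y_s$ of a grid-line sum, which vanishes because $\Phi=0$. Hence $f_a$ is centred at $s$ as well.

Since $f_a\to0$ as $\varepsilon\to0$, Step 1 gives a model with c-factors $Q_a+f_a$. The other factors of $p^e$ do not involve $v_j$, because the children of $j$ lie in $D$ and perfect mechanisms ignore their parents. So this model is a competitor, with $\phi=\psi^{-1}$. Finally, $\phi_j-v_j$ is nonzero and compactly supported in $I^F$. It therefore depends on every $v_i$ with $i\in F\setminus j$. □

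### A.5 The probe design: proof of Theorem 3

**Step 1: generic conditions.** For a connected set $C$, a probe $w\in C\cap P$ and a sink $i\in C\setminus P$, let $\Delta$ be the change in $Q^0[C]$ when the label of $i$ goes from 0 to 1 in the natural group. We show that the following hold generically, for all such choices.

- (G1) At every rational point, and for every connected $C$, the differentials of the ratios $Q^e[C]/Q^0[C]$ in the natural group have rank $|F(C)|$. For each probe, $\kappa_w^{1'}/\kappa_w^{0'}$ has nonzero derivative at every rational point.
- (G2) The closed span of the slices $\Delta(\cdot,v_w)$, $v_w\in I$, contains every Legendre product on $F(C)\setminus w$ that is centred at the sinks of $C$ other than $w$.
- (G3) $\Delta$ is not centred at any sink $s\notin\{i,w\}$.

It suffices to derive each from countably many dense open conditions.

For (G1), fix $C$ and the point. The condition is open. The natural group has $\sum_{l\in C}(|\mathrm{pa}(l)|+1)\ge|F(C)|$ environments that change a node of $C$. Lemma 3 perturbs their c-factors $Q^e[C]$ independently while fixing $Q^0[C]$. A polynomial centred at the sinks can vanish at the point and have any gradient there. So full rank is dense. For a probe, perturb $\kappa_w^{1'}$ directly.

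For (G2), fix such a product $f$ and an integer $n\ge1$. Consider the condition that
$$\Big\|\int\Delta(\cdot,v_w)\,h(v_w)\,dv_w-f\Big\|_\infty<1/n\quad\text{for some continuous }h.$$
It is open, and these conditions together imply (G2). To prove density, approximate a given model by one with spare signs in which $\kappa_w^0$ is a polynomial in $v_w$ of some degree less than $N$. Legendre truncation achieves this and preserves normalization. Then $\int\Delta\,L_N(v_w)\,dv_w=0$. The function $f\,L_N(v_w)$ is centred at every sink of $C$, so Lemma 3 adds $\varepsilon f\,L_N(v_w)$ to $\Delta$. A multiple of $L_N$ now serves as $h$, with zero error.

Condition (G3) is open. Adding $\varepsilon L_1(v_i)$ to $\kappa_i^1$ adds the nonzero function $\varepsilon L_1(v_i)Q^0[C\setminus\{i,s\}]$ to $\int\Delta\,dv_s$. So it is dense.

**Step 2: separating the probes.** Assume (G1)–(G3), and fix a competitor. Let $C$ be connected and matched in either group, and let $F=F(C)$ in the graph of that group. Its ratios are functions of $\phi_F$. By (G1), at rational points,
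$$\mathrm{span}\{dv_l:l\in F\}\subseteq\mathrm{span}\{d\phi_l:l\in F\}.$$
Here we used that sets avoiding $P$ have the same c-factors in both groups. The two spaces have equal dimension, so they coincide. By continuity, $F$ is closed. Lemma 4(a) and unions extend this to every matched set.

Apply this to the c-components of $G_P$ in the randomized group. Each $\{w\}$ with $w\in P$ is closed. The sets $F(C)$ of the other components have union $V\setminus P$, because probes are childless. So $V\setminus P$ is closed, and so is each $V\setminus w$.

**Step 3: peeling.** Work in the natural group. We prove by induction that every peelable $C$ is matched and that
$$r_C=\rho_C\prod_{w\in C\cap P}|\phi_w'(v_w)|$$
does not depend on $v_P$. By Step 2, this proves the theorem. For $C=V$, we have $r_V=1/|\det D\phi_{V\setminus P}|$.

*(R1).* The c-components $C'$ are matched, and $r_C=\prod r_{C'}$. Fix $w\in P$. If $w\notin C'$, then $w$ lies outside the closed set $F(C')$, so $r_{C'}$ does not depend on $v_w$. The same then holds for the remaining factor, if there is one.

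*(R2).* For $w\in C\cap P$, the set $F(C)\setminus w=F(C)\cap(V\setminus w)$ is closed. Also $\rho_C|\phi_w'|$ does not depend on $v_w$. Lemma 4(b) applies and gives $r_{C\setminus w}=r_C$.

*(R3).* Let $C$ be connected, let $w\in C\cap P$, and let $i\notin P$ be a sink. The set $F'=F(C)\setminus w$ is closed. By induction,
$$\rho=\rho_C\,|\phi_w'|\,|\det D\phi_{F'}|$$
is a function of $v_{F'}$ alone. It is integrable, because $\int\rho\,Q^0[C]\,dv_{F(C)}=1$.

The competitor's difference $\hat\Delta$ is centred at $i$, by (1). So for every $v_w$ and every bounded continuous $g$,
$$\int\rho\,\Delta(v_{F'},v_w)\,g(\phi_{F'\setminus i})\,dv_{F'}=|\phi_w'|\int\hat\Delta(\hat v_{F'},\phi_w)\,g(\hat v_{F'\setminus i})\,d\hat v_{F'}=0.$$
Apply Lemma 5 to $\phi_{F'}$, with $\mathcal L$ the slices of $\Delta$ and $Z$ the sinks of $C$ other than $w$. Its three conditions are this identity, (G2) and (G3).

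It follows that $F'\setminus i$ is closed, hence so is $F(C)\setminus i$, and that $\rho$ does not depend on $v_i$. Factoring the determinant shows that $\rho_C|\partial_i\phi_i|$ does not depend on $v_i$ either. By Lemma 4(b), $C\setminus i$ is matched and $r_{C\setminus i}=r_C|\partial_i\phi_i|$. This does not depend on $v_P$, because $V\setminus P$ is closed. □

### A.6 Proofs of the corollaries

**Corollary 1.** Every node of a connected set is a sink of it, so $C_k=\{k\}$ for all $k$. This is also the case after deleting the bidirected edges. By Thm. 3, it suffices to show that each $\{k\}$ is peelable. Singleton components are reached by (R1).

Otherwise, take a shortest bidirected path from a probe $w$ to $k$, and start from their c-component. Repeatedly delete a node off the path and pass to the c-component containing the path. This reaches the path itself. If $k\ne w$, delete the neighbour of $k$ on it. A shortest path has no chords, so $\{k\}$ is now a c-component. □

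**Corollary 2.** All nodes of $H$ are probes. Under $\mathcal E_H$, every c-component is closed by (R1). The preceding argument closes every singleton in a component that meets $H$. In a component disjoint from $H$, Thm. 2 applies to every node and every finite design. The statement about rich designs follows from Thm. 1, since $F_k=\{k\}$. □

**Corollary 3.** Every nonempty set is connected and the nodes of $H$ have no parents. So $F_k=\mathrm{an}(k)$ for all $k$, which gives $\mathrm{Amb}(j)=\mathrm{an}(j)$.

Suppose $w\in H$ is childless, and let $k\ne w$. Delete sinks other than $k$ and $w$ until $\mathrm{an}(k)\cup\{w\}$ remains, and then delete $w$. By Thm. 3, $\mathrm{an}(k)$ is closed, as is $\mathrm{an}(w)=\{w\}$.

Otherwise, each node of $H$ has a child, which lies outside $H$. Hence $F(V\setminus T)=V$ for every $T\subseteq H$. Theorem 2 applies with $D=V$ and any $j\notin H$. □

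## Appendix B: Related Work Discussion

**Disentanglement from likelihood ratios.** The non-Markovian setting, the disentanglement map and the cancellation of unchanged c-factors are taken from [1]. The rank argument in Step 2 of A.5 is the standard one behind [1, Prop. 3] and the block results of [2, 14]. Surrounded nodes were introduced in [4]. The unconfounded soft-intervention case of Thm. 1 is due to [5], and [13] reaches the same ambiguity from general environments under restrictions on the latent mechanisms. The results here concern the information inside a confounded component that these ratio arguments leave unused.

**Marginal invariance and proxies.** Ahuja, Mansouri and Wang [6] use invariant marginals to identify a block of variables, also under confounding, after polynomial mixing has reduced $\phi$ to an affine map. Theorem 2 shows that finitely many such invariances can be useless under general mixing. Its intuition resembles the purification of finitely many atomless measures [15], although it must produce a diffeomorphism and a model on the same graph. Condition (G2) is a completeness condition of the kind used with negative controls [11]. Here the proxy is itself latent and need not share a confounder with the variable it separates.

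**Nested constraints.** Alternating c-component factorization with removal of sinks is the recursion of Tian and Pearl [7]. The sets $C_k$ are the reachable closures used to define arid projections [8]. The idea of passing information through a confounded set by parity along a spanning tree is due to Evans [9, 10]. Lemmas 1–3 adapt it to exact perturbations of an arbitrary regular continuous model, in all environments at once.
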